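# Commitment without Oblivious Transfer over Leaky Reverse Elastic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commitment and oblivious transfer (OT) can both be realized from noise with information-theoretic security, and a fully characterized discrete memoryless channel gives either both or neither. We show that this dichotomy fails for unreliable channels.

Our example is the reverse elastic channel, a binary symmetric channel whose crossover probability a dishonest sender can lower from $\delta$ to $\gamma$. We make one change: a dishonest receiver learns each input bit with probability $p$. In an explicit range of parameters the receiver can commit to the sender, and we determine the capacity, which can be arbitrarily close to one bit per channel use. In the same range the sender cannot commit to a single bit, and OT is impossible. OT remains impossible when the channel is available in both directions, although each party can then commit to the other.

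We also find the exact leakage at which the sender's commitment, and OT between honest-but-curious parties, cease to be possible. The OT threshold follows from a single-letter criterion for general leaky channels. The criterion always implies impossibility, and it is exact under a linear independence condition on the sender's side.

## I. Introduction

Picture two collectors who bid for a painting by post. If they only want to stop each other from adjusting a bid after seeing the rival's, sealed envelopes will do. If they want to find the winner without ever disclosing either bid, envelopes are not enough. The first task calls for *commitment* [1], in which one party fixes a value now and reveals it later. The second calls for *oblivious transfer* (OT), in which one party learns one of the other's two bits without showing which. OT suffices for all secure two-party computation, commitment included [2].

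Against unbounded adversaries, neither task is possible over a noiseless link, but both are possible over a binary symmetric channel (BSC) [3]. For fully characterized channels, the two tasks are possible in exactly the same cases. A discrete memoryless channel is either trivial, or it gives commitment [4] and OT [5], [6]. Since OT can be reversed [7], it then gives commitment in both directions. We ask whether this remains true when dishonest parties get more out of the channel than honest ones.

**Unreliable Channels:** Damgård, Kilian and Salvail [8] introduced the unfair noisy channel, a BSC whose crossover probability either dishonest party can set within $[\gamma,\delta]$. They showed that it gives commitment exactly when $\delta<2\gamma(1-\gamma)$. OT was constructed in part of that range in [8]–[10]. In the elastic channel (EC) of [11], only the receiver has such control. Every non-trivial EC gives OT and commitment in both directions [12]. We start from its mirror image.

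**Definition 1 (Reverse elastic channel).** Let $0<\gamma<\delta<1/2$. The channel REC$[\gamma,\delta]$ from Alice to Bob is a BSC($\delta$), except that a dishonest Alice may secretly choose its crossover probability in $[\gamma,\delta]$.

Put $\kappa:=(\delta-\gamma)/(1-2\gamma)$. Budkuley, Joshi, Mamindlapally and Yadav [13] proved a conjecture of [14] by showing that the commitment capacity of the REC is $H(\delta)-H(\kappa)$. This is less than the capacity $H(\gamma)$ of the EC, so elasticity is more harmful in the hands of the committer. They proposed studying channels in which both parties have an advantage, possibly an unequal one. Further models appear in [15]–[17].

The asymmetry in [13] is between two positive rates. We show that a small advantage for Bob, of a different kind from Alice's, makes it an asymmetry between the possible and the impossible.

**Definition 2 (Leaky reverse elastic channel).** Let $0\le p<1$. The channel LREC$[\gamma,\delta,p]$ is an REC$[\gamma,\delta]$ in which a dishonest Bob also receives a symbol $L$ in each use. Independently of everything else, $L$ equals Alice's input with probability $p$ and is an erasure otherwise. Alice is not told which case occurred.

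**Contributions:**

- For an explicit range of parameters, the LREC gives commitment from Bob to Alice at a positive rate, but gives neither commitment from Alice to Bob nor OT (Theorem 1). To our knowledge, this is the first memoryless noisy channel shown to separate commitment from OT, and the first over which commitment is possible in only one direction.
- We show that Alice's commitment, and OT between honest-but-curious parties, are possible exactly when $p<1-\kappa(1-\kappa)/(\delta(1-\delta))$ (Theorem 2).
- We determine Bob's commitment capacity for all $p$ below an explicit bound, with a converse for arbitrary interactive protocols (Theorem 3).
- We give a single-letter criterion that rules out OT over general leaky channels. For honest-but-curious parties it is exact under a linear independence condition (Theorem 4).

The separations that we know of use other kinds of resources: an ideal commitment, which has memory, or oracles and hardware tokens that an adversary may query a bounded number of times [18], [19]. The impossibility proofs for unfair channels in [8], [16] simulate the channel over a noiseless link. That rules out all these tasks at once, so it cannot separate them.

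We use instead the *less noisy* order of Körner and Marton [20], [21], which is weaker than simulation. Comparison with an erasure channel in this order is a standard tool [22]. The gap between the two orders has been exploited in secret key agreement [23] and in computational wiretap coding [24].

**Organization of paper:** Section II fixes notation, and Section III defines the problems. Section IV states our results. Sections V and VI contain the converse and achievability proofs, and Section VII concludes. Supporting lemmas are proved in the appendices.

## II. Notation and Preliminaries

Alphabets are finite, vectors are in boldface, and logarithms are to base 2. We write $d_H$ for Hamming distance and $a*b:=a(1-b)+(1-a)b$, so that $\delta=\gamma*\kappa$. The letter $H$ denotes both Shannon entropy and the binary entropy function. The distance between two distributions is their total variation distance.

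We use Fano's and Hoeffding's inequalities and the following standard facts.

**(F1) Pinsker's inequality.** If $G$ is a uniform bit, then $\mathbb E\,|2\,\mathbb P(G=0\mid W)-1|\le\sqrt{2\ln 2\cdot I(G;W)}$.

**(F2) Continuity of entropy.** Let $K\in\{0,1\}^\ell$. If $P_{KW}$ is within $\tau\le1/2$ of $\mathrm{Unif}\times P_W$, then $\ell-H(K|W)\le\tau\ell+H(\tau)$.

**(F3) Leftover hash lemma** (see [25]). Suppose that $P_{S|W}(S|W)\le2^{-k}$ except with probability $\xi$. Let $F$ be a function of $(S,W)$ with at most $2^j$ values, and let Ext be an independent 2-universal hash function with $\ell$ output bits. Then, jointly with $(\mathrm{Ext},W,F)$, the string $\mathrm{Ext}(S)$ is within $2\xi+2^{(\ell+j-k)/2}$ of an independent uniform string.

**(F4) Wiretap coding with strong secrecy** [26, Ch. 17]. Consider channels $X\to Z$ and $X\to B$. Suppose that $I(U;Z)>I(U;B)$ for some $U\leftrightarrow X\leftrightarrow(Z,B)$. Then for every $\tau>0$ there are $k$, a randomized encoding of a uniform bit $S$ into $k$ inputs, and a binary decoder $d$ such that $\mathbb P(d(Z^k)\ne S)\le\tau$ and $I(S;B^k)\le\tau$.

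## III. System Model and Problem Description

Alice and Bob have private randomness, unlimited computing power, and a two-way authenticated noiseless link. A protocol is a fixed finite sequence of noiseless messages and $n$ channel uses, interleaved in any order. Each message and each channel input may depend on everything its sender has seen. Unless we say otherwise, all channel uses go from Alice to Bob.

Let $M$ be the noiseless transcript. The honest views $V_A$ and $V_B$ consist of $M$ and the party's own input, randomness, and channel inputs and outputs.

Our commitment protocols allow a dishonest Alice to choose a new crossover probability in every use. Our converses need only the constant choice $\gamma$.

**Definition 3 (Commitment).** Either party may be the *committer*, and the other is the *verifier*. The committer holds a uniform $C\in\{0,1\}^\ell$, where $\ell\ge1$. The commit phase is a protocol as above. In the reveal phase the committer announces an *opening* $(C,O)$, computed from the committer's view. The verifier accepts or rejects it as a function of the verifier's view. The protocol is *$\epsilon$-secure* if it is:

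- *$\epsilon$-sound:* for honest parties and every value of $C$, the opening is rejected with probability at most $\epsilon$;
- *$\epsilon$-concealing:* the view of any dishonest verifier in the commit phase has mutual information at most $\epsilon$ with $C$;
- *$\epsilon$-binding:* any dishonest committer who produces two openings after the commit phase has probability at most $\epsilon$ that they carry different values and both would be accepted.

A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, there is an $\epsilon$-secure protocol with $\ell\ge nR$. The supremum of achievable rates is $\mathbb C_{A\to B}$ when Alice commits and $\mathbb C_{B\to A}$ when Bob commits.

The converses use only adversaries who follow the protocol while it runs. The next definition describes what they see.

**Definition 4 (Leaky channel).** A leaky channel is a triple $(P_{Z|X},P_{Y|Z},P_{L|XY})$. On input $X$ it generates $Z$, $Y$ and $L$ in this order, and delivers $Y$. A *curious* (honest-but-curious) party follows the protocol, but also sees $Z$ when sending and $L$ when receiving. The curious views are denoted by $V_A^+$ and $V_B^+$. A dishonest party can always obtain the curious view.

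For the LREC, $P_{Z|X}$ is a BSC($\kappa$), $P_{Y|Z}$ is a BSC($\gamma$), and $L$ is as in Definition 2. Alice obtains $Z$ by adding the BSC($\kappa$) noise herself and setting the crossover probability to $\gamma$.

**Definition 5 (Oblivious transfer).** Alice holds bits $K_0,K_1$ and Bob holds a bit $J$, all independent and uniform. Bob outputs $\hat K$. The protocol is an *$\epsilon$-secure OT* if
$$\mathbb P(\hat K\ne K_J)\le\epsilon,\qquad I(J;V_A^+)\le\epsilon,\qquad I(K_{1-J};V_B^+)\le\epsilon .$$

This is the honest-but-curious criterion of [27]. Simulation-based security against dishonest parties implies it. Indeed, a curious Bob outputs $(J,K_J)$, so his simulator must ask for $K_J$ and cannot learn the other bit. Our impossibility results therefore cover dishonest parties too. All our OT results also hold with the two OT roles exchanged, by the same proofs.

## IV. Our Main Results

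Define
$$p_0:=1-\frac{\kappa(1-\kappa)}{\delta(1-\delta)}=\frac{\gamma(1-\gamma)(1-2\kappa)^2}{\delta(1-\delta)},\qquad p_1:=\frac{\gamma(1-2\delta)}{\gamma*\delta},$$
and
$$\Lambda:=\max\big\{(1-p)H(u)+pH(v)\;:\;u,v\in[0,1],\ (1-p)(\delta*u)+pv\le\delta\big\}.\tag{1}$$

**Theorem 1 (Commitment without OT).** If $p_0\le p<p_1$, the LREC$[\gamma,\delta,p]$ has the following properties.

(a) Bob can commit to Alice, and $\mathbb C_{B\to A}=H(\gamma)-\Lambda>0$.

(b) Alice cannot commit to Bob: no protocol of any length is $\frac1{10}$-secure.

(c) There is no $\frac1{10}$-secure OT. This remains true if each party has such a channel to the other, in which case each can commit to the other at a positive rate.

We have $p_0<p_1$ for every $\gamma$ when $\delta$ is close enough to $1/2$, and for every $\delta$ when $\gamma$ is small enough. The capacity in (a) can be arbitrarily close to 1.

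For example, $\gamma=1/4$ and $\delta=9/20$ give $p_0=1/33$ and $p_1=1/19$. At $p=1/33$, Bob can commit to more than $0.22$ bits per channel use.

The theorem combines the next two results.

**Theorem 2 (Leakage threshold).** Consider the LREC$[\gamma,\delta,p]$.

(a) If $p\ge p_0$, there is no $\frac1{10}$-secure commitment from Alice to Bob. There is also no $\frac1{10}$-secure OT, even with the channel available in both directions.

(b) If $p<p_0$, then $\mathbb C_{A\to B}>0$, and for every $\epsilon>0$ there is an $\epsilon$-secure OT between curious parties.

**Theorem 3 (Bob's commitment capacity).** For every $p$ we have $\mathbb C_{B\to A}\ge H(\gamma)-\Lambda$. Equality holds if $p<p_1$.

At $p=0$ the formula gives $H(\gamma)$, the commitment capacity of the EC [14]. The next lemma, proved in Appendix A, shows that it is positive for all $p<p_1$.

**Lemma 1.** Let $p<p_1$ and $\sigma:=\frac{p\delta}{(1-p)(1-2\delta)}$. Then (1) has a maximizer that meets the constraint with equality and satisfies $v\le u\le\sigma<\gamma$. In particular, $\Lambda\le H(\sigma)<H(\gamma)$.

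*Proof of Theorem 1.* Parts (a)–(c) follow from Theorems 2 and 3 and Lemma 1. At $p=p_0$, the identity $1-2\delta=(1-2\gamma)(1-2\kappa)$ gives
$$\frac\sigma\gamma=\frac{(1-\gamma)\,\delta\,(1-2\kappa)}{(1-2\gamma)\,\kappa(1-\kappa)},$$
and $p_0<p_1$ holds exactly when this ratio is less than 1. As $\gamma\to0$, the ratio tends to $(1-2\delta)/(1-\delta)<1$. As $\delta\to1/2$, it tends to 0. The capacity then tends to $H(\gamma)$, which is close to 1 when $\gamma$ is close to $1/2$. ∎

**Remark 1 (Why the tasks separate).** Fix $\gamma$ and let $\rho:=1-2\delta$ be small. A leak of order $\rho^2$ gives Bob as much *information* as seeing $Z$ would, and this destroys OT. To break the binding of his own commitment, he must *misreport* a constant fraction of his bits without changing their correlation with Alice's. That takes a leak of order $\rho$. Accordingly, $p_0=\Theta(\rho^2)$ and $p_1=\Theta(\rho)$.

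The threshold in Theorem 2 comes from a general criterion.

**Definition 6 (Dominated channel).** For a leaky channel and an output $y$, let $\mathcal X_y:=\{x:P_{Y|X}(y|x)>0\}$. The channel is *dominated* if, for every $y$, the channel $P_{L|X,Y=y}$ is less noisy than $P_{Z|X,Y=y}$. This means that $I(U;Z)\le I(U;L)$ whenever $(U,X)$ has $X\in\mathcal X_y$, and $Z$ and $L$ are drawn from $X$ through these two channels.

Let $\Phi_y(\pi)$ denote $H(L)-H(Z)$ when $X\sim\pi$. Then $I(U;L)-I(U;Z)=\Phi_y(P_X)-\mathbb E\,\Phi_y(P_{X|U})$. Hence the channel is dominated exactly when every $\Phi_y$ is concave [21].

**Theorem 4 (General leaky channels).**

(a) No protocol over dominated channels, in any directions, is a $\frac1{10}$-secure OT. If all the channels go from Alice to Bob, no such protocol is a $\frac1{10}$-secure commitment from Alice to Bob.

(b) Suppose that a leaky channel is not dominated and that the distributions $P_{Y|Z=z}$ are linearly independent. Then it gives an $\epsilon$-secure OT between curious parties for every $\epsilon>0$.

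**Lemma 2.** The LREC$[\gamma,\delta,p]$ is dominated if and only if $p\ge p_0$.

The proof is in Appendix B. The two rows of a BSC($\gamma$) are linearly independent, so Theorem 4 and Lemma 2 give all of Theorem 2 except the claim $\mathbb C_{A\to B}>0$. That claim is proved in Section VI-C.

## V. Converse

### A. Publishing the intermediate symbols

Consider any protocol over leaky channels. Let $X_i,Z_i,Y_i,L_i$ belong to use $i$, and let $\Pi:=(M,\mathbf Z)$.

**Lemma 3.** (a) Given $(V_A,V_B)$, all the variables $Z_i$ and $L_i$ are independent. Their laws are $P_{Z|XY}$ and $P_{L|XY}$, evaluated at $(X_i,Y_i)$.

(b) $V_A\leftrightarrow\Pi\leftrightarrow V_B$ is a Markov chain.

*Proof.* The probability of a run is a product of the following factors:

- the probabilities of the two parties' inputs and randomness;
- the terms $P(z_i|x_i)\,P(y_i|z_i)\,P(l_i|x_i,y_i)$;
- indicators that each message and channel input is the prescribed one.

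The symbols $z_i$ and $l_i$ occur only in the $i$-th term, which gives (a). For (b), sum out the $l_i$. Assign $P(z_i|x_i)$ to the sender of use $i$, assign $P(y_i|z_i)$ to its receiver, and assign each indicator to the party who acts. For fixed $\Pi$, the probability is then a function of $V_A$ times a function of $V_B$. ∎

**Lemma 4.** If all the channels are dominated, then every function $G$ of $(V_A,V_B)$ satisfies
$$I(G;V_B,\Pi)\le I(G;V_B^+),\qquad I(G;V_A,\Pi)\le I(G;V_A^+).$$

*Proof.* The view $V_B^+$ is obtained from $(V_B,\mathbf Z)$ by replacing $Z_i$ with $L_i$ in the uses where Bob receives. Make these replacements one at a time. At use $i$, let $R$ consist of $V_B$ and the current symbol, $Z_j$ or $L_j$, of every use $j\ne i$.

Conditioning on a value of $R$ fixes $Y_i=y$. By Lemma 3(a), $Z_i$ and $L_i$ are then drawn from $X_i$ through $P_{Z|X,Y=y}$ and $P_{L|X,Y=y}$, independently of $G$ given $X_i$. Domination gives $I(G;Z_i|R)\le I(G;L_i|R)$. Adding $I(G;R)$ to both sides shows that the replacement does not decrease the mutual information. The argument for Alice is the same. ∎

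### B. Proof of Theorem 4(a)

*Oblivious transfer.* Take an $\epsilon$-secure OT with $\epsilon=1/10$. By Lemma 4,
$$I(J;\Pi)\le\epsilon,\qquad H(K_{1-J}|V_B,\Pi)\ge1-\epsilon .$$
Fano's inequality gives $H(K_J|V_B,\Pi)\le H(\epsilon)$.

Let $h_j(t):=H(K_j|\Pi=t)\in[0,1]$. By Lemma 3(b), the two conditional entropies above equal $\mathbb E\,h_{1-J}(\Pi)$ and $\mathbb E\,h_J(\Pi)$. Subtracting and using (F1), we get
$$1-\epsilon-H(\epsilon)\le\mathbb E\big[(2\,\mathbb P(J=0|\Pi)-1)\,(h_1(\Pi)-h_0(\Pi))\big]\le\sqrt{2\epsilon\ln2}.$$
The left side exceeds $0.43$ and the right side is below $0.38$, a contradiction.

*Commitment.* Take an $\epsilon$-secure commitment from Alice to Bob with $\epsilon=1/10$, and let $G$ be the first bit of $C$. Concealment and Lemma 4 give $I(G;\Pi)\le\epsilon$.

All the channels go from Alice, so a curious Alice knows $\Pi$. After the commit phase, for each $g\in\{0,1\}$, she samples an opening from the honest law of $(C,O)$ given $\Pi$ and $G=g$. Let $e_g(t)$ be the probability that it is rejected given $\Pi=t$. If the conditional law is undefined, put $e_g(t)=1$.

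By Lemma 3(b), $e_g(t)$ is also the rejection probability of an honest run given $\Pi=t$ and $G=g$. Soundness therefore gives $\mathbb E[e_g(\Pi)\mid G=g]\le\epsilon$. The distance between $P_\Pi$ and $P_{\Pi|G=g}$ is $\frac12\mathbb E|2\,\mathbb P(G=0|\Pi)-1|$. By (F1), both openings are accepted with probability at least
$$1-2\epsilon-\sqrt{2\epsilon\ln2}>0.42 .$$
They carry different values, which contradicts binding. ∎

### C. Upper bound in Theorem 3

Let $p<p_1$, and let $(u,v)$ be the maximizer of Lemma 1. Consider an $\epsilon$-secure protocol in which Bob commits to $\ell$ bits.

**Bob's cheating strategy.** In each use Bob forms $B=(F,\hat X)$. The bit $F$ indicates whether the input leaked. The bit $\hat X$ is the leaked input if $F=1$, and the channel output if $F=0$. He flips $\hat X$ with probability $v$ if $F=1$, and with probability $u$ if $F=0$. He calls the result $Y$ and runs the honest program with $Y$ in place of the channel output.

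Since $(1-p)(\delta*u)+pv=\delta$, the channel from $X$ to $Y$ is a BSC($\delta$). Thus $(V_A,V_B)$ has the honest law. Lemma 3 applies with $B$ in the role of $Z$, so $V_A\leftrightarrow(M,\mathbf B)\leftrightarrow V_B$.

Besides his true opening $(C,O)$, Bob samples a second one, $(C',O')$, from the law of $(C,O)$ given $(M,\mathbf B)$. By the Markov chain, $(C',O',V_A)$ and $(C,O,V_A)$ have the same law. Soundness and binding give $\mathbb P(C'\ne C)\le3\epsilon$. By Fano's inequality,
$$H(C|M,\mathbf B)\le1+3\epsilon\ell.\tag{2}$$

We compare this attack with a curious Alice through the following coupling, constructed in Appendix C.

**Lemma 5.** There is a law $P_{YZB|X}$ with marginals $P_{YZ|X}$ and $P_{YB|X}$ under which $Z\leftrightarrow(X,B)\leftrightarrow Y$.

Given the honest views, draw the pairs $(Z_i,B_i)$ independently from $P_{ZB|XY}$. By Lemma 3(a), both $(V_A,V_B,\mathbf Z)$ and $(V_A,V_B,\mathbf B)$ have the correct laws. Hence
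$$
\begin{aligned}
\ell-\epsilon&\overset{(a)}\le H(C|V_A,\mathbf Z)\\
&\overset{(b)}\le H(C|M,\mathbf B)+I(V_B;\mathbf B|V_A,\mathbf Z)\\
&\overset{(c)}\le1+3\epsilon\ell+\sum_{i=1}^n\big[H(B_i|X_i,Z_i)-H(B_i|X_i,Y_i,Z_i)\big]\\
&\overset{(d)}=1+3\epsilon\ell+\sum_{i=1}^n\big[H(Y_i|X_i,Z_i)-H(Y_i|X_i,B_i)\big]\\
&\overset{(e)}=1+3\epsilon\ell+n\,(H(\gamma)-\Lambda),
\end{aligned}
$$
where

- (a) is concealment against a curious Alice;
- (b) holds because $M$ is part of $V_A$ and $C$ is part of $V_B$;
- (c) uses (2), subadditivity of entropy, and the conditional independence of the pairs $(Z_i,B_i)$;
- (d) expands $I(Y_i;B_i|X_i,Z_i)$ the other way and uses Lemma 5;
- (e) holds because $Y_i$ is $Z_i$ flipped with probability $\gamma$, and is also $\hat X_i$ flipped with probability $u$ or $v$ according to $F_i$.

Dividing by $n$ and letting $n\to\infty$ and then $\epsilon\to0$ gives $\mathbb C_{B\to A}\le H(\gamma)-\Lambda$. ∎

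## VI. Achievability

### A. Commitment from a list

Both commitment protocols end with the two hash challenges of [8], as in [13], [14]. We state this part once.

Suppose that a *transmission step*, which does not involve $C$, gives the committer a string $\mathbf S\in\{0,1\}^m$ and the verifier a list $\mathcal L\subseteq\{0,1\}^m$. Suppose that the following hold for constants $0\le a<h\le1$, with bounds uniform over all strategies as $m\to\infty$.

**(P1)** For honest parties, $\mathbb P(\mathbf S\notin\mathcal L)=o(1)$.

**(P2)** For every dishonest committer there are a variable $W$, which contains the committer's view and coins, and a set $\mathcal A$ determined by $W$. They satisfy $\mathbb P(|\mathcal A|>2^{ma})=o(1)$, and $\mathbb P(\mathbf s\in\mathcal L\mid W)=o(1)$ uniformly over $\mathbf s\notin\mathcal A$.

**(P3)** For every dishonest verifier there is a variable $W'$, which contains the verifier's view and coins, such that $P(\mathbf S|W')\le2^{-mh}$ except with probability $2^{-\Omega(m)}$.

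**Lemma 6.** Let $0<\eta<(h-a)/3$. Under (P1)–(P3), there is an $o(1)$-secure commitment to $\ell=\lfloor m(h-a-3\eta)\rfloor$ bits that makes no further channel uses.

*Proof.* Put $\ell_1=\lceil m(a+\eta)\rceil\le m$, $\ell_2=\lceil m\eta\rceil$ and $q=\lceil2/\eta\rceil$. After the transmission step, the parties proceed as follows.

(C1) The verifier sends a $q$-wise independent hash function $G_1$ with $\ell_1$ output bits. The committer returns $G_1(\mathbf S)$.

(C2) The verifier sends a 2-universal hash function $G_2$ with $\ell_2$ output bits. The committer returns $G_2(\mathbf S)$.

(C3) The committer sends a 2-universal hash function Ext with $\ell$ output bits, and $C\oplus\mathrm{Ext}(\mathbf S)$.

(R) The committer announces $(C,\mathbf S)$. The verifier accepts if $\mathbf S\in\mathcal L$ and the announcement agrees with (C1)–(C3).

*Soundness* is (P1).

*Concealment.* The two replies are a function of $(\mathbf S,W')$ with at most $2^{\ell_1+\ell_2}$ values, and $\ell+\ell_1+\ell_2\le m(h-\eta)+2$. By (P3) and (F3), the pad $\mathrm{Ext}(\mathbf S)$ is exponentially close to uniform, jointly with $W'$, the replies and Ext. By (F2), the information about $C$ is $o(1)$.

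*Binding.* The challenges are independent of $(W,\mathcal L)$. So by (P2), an announced string outside $\mathcal A$ is accepted with probability $o(1)$.

If $|\mathcal A|\le2^{ma}$, the probability that some $q$ members of $\mathcal A$ share a value of $G_1$ is at most
$$2^{maq}\,2^{-\ell_1(q-1)}\le2^{\ell_1-qm\eta}\le2^{-m}.$$
If no $q$ members do, then fewer than $q$ members match the first reply, whatever it is. The function $G_2$ is chosen afterwards, and it is injective on these members except with probability $q^22^{-\ell_2}$. Thus, except with probability $o(1)$, at most one member of $\mathcal A$ matches both replies. By (C3), that member determines the value of $C$. ∎

We will also use the following observation. A BSC($s$) with $s\in[\gamma,\delta]$ is a BSC$\big(\frac{s-\gamma}{1-2\gamma}\big)$ followed by a BSC($\gamma$). In our transmission steps Alice receives nothing while she transmits. So for any strategy of hers there is a vector $\mathbf Z$ such that, given $\mathbf Z$ and her coins,
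$$\mathbf Y=\mathbf Z\oplus\mathbf N,\qquad \mathbf N\text{ i.i.d. Bernoulli}(\gamma).\tag{3}$$

### B. Bob commits: lower bound in Theorem 3

Assume that $\Lambda<H(\gamma)$, since otherwise there is nothing to prove. Fix small $\eta,\nu>0$. Alice sends a uniform $\mathbf X\in\{0,1\}^n$. We take $m=n$, $\mathbf S=\mathbf Y$, and
$$\mathcal L=\{\mathbf s:d_H(\mathbf X,\mathbf s)\le n(\delta+\nu)\}.$$
Hoeffding's inequality gives (P1). By (3), it also gives (P3) with $h=H(\gamma)-\eta$.

For (P2), let $W$ be everything that a dishonest Bob holds. Let $p'$ be the fraction of positions that leaked, and define $\hat{\mathbf X}$ as in Section V-C. Given $W$, the bits of $\mathbf X$ are independent. They equal $\hat X_i$ at the leaked positions, and differ from $\hat X_i$ with probability $\delta$ elsewhere.

Suppose that $\mathbf s$ differs from $\hat{\mathbf X}$ in a fraction $v$ of the leaked positions and a fraction $u$ of the others. Then
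$$\mathbb E[d_H(\mathbf X,\mathbf s)\mid W]=n\big[(1-p')(\delta*u)+p'v\big].$$
Let $\mathcal A$ be the set of $\mathbf s$ for which this is at most $n(\delta+2\nu)$. A string outside $\mathcal A$ lies in $\mathcal L$ with conditional probability at most $e^{-2n\nu^2}$.

Except with probability $o(1)$, we have $|p'-p|\le\nu$. Counting the strings for each pair $(u,v)$ then gives $|\mathcal A|\le(n+1)^22^{n\Lambda_\nu}$, where
$$\Lambda_\nu:=\max\big\{(1-p')H(u)+p'H(v):\ |p'-p|\le\nu,\ (1-p')(\delta*u)+p'v\le\delta+2\nu\big\}$$
and $p',u,v$ range over $[0,1]$. By compactness, $\Lambda_\nu\to\Lambda$ as $\nu\to0$. So (P2) holds with $a=\Lambda+\eta$ for small $\nu$. Lemma 6 achieves every rate below $H(\gamma)-\Lambda-5\eta$, and $\eta$ is arbitrary. ∎

### C. Alice commits when $p<p_0$

The condition $p<p_0$ is equivalent to
$$\chi:=p+(1-p)(1-2\delta)^2<(1-2\kappa)^2 .$$
Let $U$ be a uniform bit, and let $X$ be $U$ flipped with probability $(1-\theta)/2$. As $\theta\to0$,
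$$I(U;Z)=\frac{\theta^2(1-2\kappa)^2}{2\ln2}+O(\theta^4),\qquad I(U;Y,L)=\frac{\theta^2\chi}{2\ln2}+O(\theta^4).$$
So (F4) applies with $B=(Y,L)$. Fix its block length $k$, its encoder, and its decoder $d$ for $\tau=0.01$.

Bob never sees $Z$, but he can estimate the output of $d$ without bias. The transition matrix of $k$ uses of a BSC($\gamma$) is invertible. Hence there is $\phi:\{0,1\}^k\to\mathbb R$ such that
$$\mathbb E\,\phi(\mathbf z\oplus N^k)=d(\mathbf z)\qquad\text{for every }\mathbf z\in\{0,1\}^k,$$
where $N^k$ is i.i.d. Bernoulli($\gamma$).

Alice picks a uniform $\mathbf S\in\{0,1\}^m$ and encodes each bit independently into a block of $k$ inputs. Let $\mathbf Y_j$ and $\mathbf Z_j$ belong to block $j$. Bob puts
$$\Delta(\mathbf s):=\sum_{j=1}^m\big[s_j+(1-2s_j)\,\phi(\mathbf Y_j)\big],\qquad\mathcal L:=\{\mathbf s:\Delta(\mathbf s)\le2\tau m\}.$$

- For an honest Alice, the terms of $\Delta(\mathbf S)$ are i.i.d. and bounded, with mean at most $\tau$. This gives (P1).
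- For any Alice, let $W$ consist of her coins and the vector $\mathbf Z$ of (3), and let $D_j:=d(\mathbf Z_j)$. Given $W$, the terms of $\Delta(\mathbf s)$ are independent and bounded, and their sum has mean $d_H(\mathbf s,\mathbf D)$. So (P2) holds with $\mathcal A$ the Hamming ball of radius $3\tau m$ around $\mathbf D$, and with $a=0.2>H(0.03)$.
- The blocks are i.i.d., and each leaves at least $1-\tau$ bits of entropy in $S_j$ given $Y$ and $L$. So (P3) holds with $h=0.98$.

Lemma 6 gives $\mathbb C_{A\to B}\ge0.7/k>0$. ∎

### D. Proof of Theorem 4(b)

We use the following lemma, proved in Appendix D. The idea that leakage should be compared with correlation quadratically is due to Haitner, Mazor, Shaltiel and Silbak [28], who measure leakage by log-ratio distance.

**Lemma 7.** Suppose that the parties can generate independent copies of a pair of uniform signs, $\xi$ for Alice and $\zeta$ for Bob, with curious views $\mathsf A$ and $\mathsf B$. Put
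$$r:=\mathbb E[\xi\zeta],\qquad\alpha:=\mathbb E\big[\mathbb E[\zeta|\mathsf A]^2\big],\qquad\beta:=\mathbb E\big[\mathbb E[\xi|\mathsf B]^2\big].$$
If $r>\sqrt{\alpha\beta}$, there is an $\epsilon$-secure OT for every $\epsilon>0$.

Since the channel is not dominated, some $\Phi_{y_0}$ is not concave. It is continuous, and smooth in the interior of the simplex on $\mathcal X_{y_0}$. So it has a positive second derivative at some interior point $\pi$, in some direction $\pi f$ with $\sum_x\pi(x)f(x)=0$. That derivative equals
$$\frac1{\ln2}\Big(\operatorname{Var}\mathbb E[f(X)|Z]-\operatorname{Var}\mathbb E[f(X)|L]\Big),\tag{4}$$
computed with $X\sim\pi$ and the channels conditioned on $Y=y_0$.

Alice draws her input from $\mathcal X_{y_0}$ with probability proportional to $\pi(x)/P_{Y|X}(y_0|x)$. Bob publicly keeps the use with probability 1 if $Y=y_0$, and with probability $\tau>0$ otherwise. From now on, all laws are conditioned on the use being kept.

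The chain $X\leftrightarrow Z\leftrightarrow Y$ still holds. The distributions of $Y$ given $Z=z$ are still linearly independent, because rows and columns have only been rescaled by positive numbers.

As $\tau\to0$, the joint law tends to the one in (4), and the variances are continuous in the joint law. Fix a small $\tau$ and subtract from $f$ its mean. We then have
$$\alpha':=\mathbb E\big[\mathbb E[f(X)|Z]^2\big]>\beta':=\mathbb E\big[\mathbb E[f(X)|Y,L]^2\big].$$

By linear independence, there is a function $g$ with $\mathbb E[g(Y)|Z]=\mathbb E[f(X)|Z]$. It has mean zero, and the Markov chain gives
$$\mathbb E[f(X)g(Y)]=\alpha'=\mathbb E\big[\mathbb E[g(Y)|X,Z]^2\big].$$

Choose $c>0$ so that $|cf|\le1$ and $|cg|\le1$. Alice privately draws a sign $\xi$ with mean $cf(X)$, and Bob privately draws a sign $\zeta$ with mean $cg(Y)$. Both signs are uniform. They have $r=\alpha=c^2\alpha'$ and $\beta=c^2\beta'<\alpha$, so Lemma 7 applies. ∎

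## VII. Concluding Remarks and Discussion

For unreliable channels, feasibility depends on the task and on its direction. Two copies of one memoryless binary channel, running in opposite directions, can support commitment both ways at nearly one bit per use and still give no OT. The asymmetry under elasticity found in [13] can thus be total.

The reason is that the two tasks fail under different conditions. OT fails as soon as a curious receiver is as well informed as if he had seen the intermediate symbol. To break binding, he must act on what he knows and still pass the sender's test.

Several questions remain open. For $p<p_0$ we constructed OT only between curious parties, and we showed that $\mathbb C_{A\to B}$ is positive without determining it. For $p\ge p_1$ we have only a lower bound on $\mathbb C_{B\to A}$, and we do not know where it vanishes. Finally, Theorem 4 is exact only under linear independence. A criterion for arbitrary advantages on both sides would complete the classification.

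## Appendix

### A. Proof of Lemma 1

The constraint in (1) reads
$$(1-p)(1-2\delta)\,u+pv\le p\delta .$$
If $p=0$, take $u=v=0$. If $p>0$, the constraint forces $u\le\sigma$ and $v\le\delta<1/2$. The condition $p<p_1$ is equivalent to $\sigma<\gamma$.

At a maximizer the constraint is tight, since otherwise $v<\delta$ could be increased. Suppose that $v>u$, and replace both by $(1-p)u+pv$. The objective increases, by strict concavity of $H$. The left side of the constraint changes by $-2\delta p(1-p)(v-u)<0$. This contradicts maximality, so $v\le u$. ∎

### B. Proof of Lemma 2

By symmetry, take $y=0$. Let $q_x:=\mathbb P(Z=1|X=x,Y=0)$, so that
$$q_0=\frac{\kappa\gamma}{1-\delta},\qquad q_1=\frac{(1-\kappa)\gamma}{\delta}.$$
With $\omega^2:=\gamma(1-\gamma)/(\delta(1-\delta))$, we have
$$q_1(1-q_0)=(1-\kappa)^2\omega^2,\qquad q_0(1-q_1)=\kappa^2\omega^2,\qquad q_1-q_0=(1-2\kappa)\,\omega^2 .$$

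Let $\pi=\mathbb P(X=1)$ and $q=\pi q_1+(1-\pi)q_0$. Then $\Phi_0(\pi)=H(p)+pH(\pi)-H(q)$, so
$$\ln2\cdot\Phi_0''(\pi)=\frac{(q_1-q_0)^2}{q(1-q)}-\frac p{\pi(1-\pi)}.$$
The Cauchy–Schwarz inequality gives
$$q(1-q)\ge\pi(1-\pi)\Big(\sqrt{q_1(1-q_0)}+\sqrt{q_0(1-q_1)}\Big)^2=\pi(1-\pi)\,\omega^2 .$$
Equality holds at $\pi=\delta$, where $q=\gamma$. Since $p_0=(1-2\kappa)^2\omega^2$, we get
$$\ln2\cdot\Phi_0''(\pi)\le\frac{p_0-p}{\pi(1-\pi)},$$
with equality at $\pi=\delta$. Hence $\Phi_0$ is concave exactly when $p\ge p_0$. ∎

### C. Proof of Lemma 5

Fix $X=x$, and let $\mu_w:=\mathbb P(Y=1|\hat X=w,X=x)$ under Bob's strategy. Since $u,v<\gamma$, we have $\mu_0<\gamma<1-\gamma<\mu_1$. So for each $z$ there is $\lambda_z\in[0,1]$ with
$$(1-\lambda_z)\mu_0+\lambda_z\mu_1=P_{Y|Z}(1|z).$$

Draw $Z$ from $P_{Z|X=x}$, and then draw $\hat X$ from Bernoulli($\lambda_Z$). Finally, draw $(B,Y)$ from its law given $(x,\hat X)$ under Bob's strategy.

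The pair $(Z,Y)$ has the required law by construction. In particular, $\mathbb P(Y=1)$ is correct. Since $\mu_0\ne\mu_1$, this forces $\hat X$, and hence $(B,Y)$, to have the required law. We have $Z\leftrightarrow\hat X\leftrightarrow(B,Y)$, and $\hat X$ is part of $B$. Therefore $Z\leftrightarrow B\leftrightarrow Y$ given $X=x$. ∎

### D. Proof of Lemma 7

Below, the parties repeat independent trials and use the first successful one. The other trials are independent of it and reveal nothing about it. The same applies to the discarded uses in Section VI-D. At the end, we cap all the numbers of trials so that the total failure probability is as small as desired.

*Step 1: reduce the leakage.* By Cauchy–Schwarz, $\alpha,\beta\ge r^2>0$. Multiplying the signs of $k$ copies turns $(r,\alpha,\beta)$ into $(r^k,\alpha^k,\beta^k)$.

If $\alpha>\beta$, Bob also multiplies his sign by an independent sign of mean $(\beta/\alpha)^{k/2}$. If $\beta>\alpha$, Alice does the analogous thing. We now let $r,\alpha,\beta$ denote the new parameters. They satisfy $\alpha=\beta=\eta r$, where $\eta$ is the $k$-th power of the original ratio $\sqrt{\alpha\beta}/r$. So $\eta$ can be made arbitrarily small.

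*Step 2: generate two bits that are not both 1.* A trial uses $m=\lceil1/(r\sqrt\eta)\rceil$ copies. Alice and Bob pick uniform bits $U$ and $W$, respectively.

- If $U=1$, Alice announces "keep" exactly when all her signs are $+1$.
- If $W=1$, Bob announces "keep" exactly when all his signs are $-1$.
- A party whose bit is 0 announces "keep" with probability $2^{-m}$, using an independent coin.

The trial succeeds if both announce "keep". Given $(U,W)$, this has probability $4^{-m}$ unless $U=W=1$. In that case it has probability $4^{-m}(1-r)^m\le4^{-m}e^{-1/\sqrt\eta}$.

Condition on success and on $U=0$. If $W=0$, Alice's views $\mathsf A_1,\dots,\mathsf A_m$ have their original law. If $W=1$, they have density $\prod_i(1-\mathbb E[\zeta_i|\mathsf A_i])$ with respect to that law. The variance of this density is
$$(1+\alpha)^m-1\le e^{\sqrt\eta+\eta}-1 .$$

Hence the joint law of $(U,W)$ and Alice's view is within $o(1)$, as $\eta\to0$, of an *ideal* law. In the ideal law, $(U,W)$ is uniform on $\{00,01,10\}$, and her view is independent of $W$ given $U$. The same holds for Bob.

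*Step 3: OT from ideal pairs.* A trial uses four ideal pairs $(U_{jw},W_{jw})$, indexed by $j,w\in\{0,1\}$.

- Alice accepts if, for each $j$, exactly one of $U_{j0},U_{j1}$ is 0. She lets $K'_j$ be its second index.
- Bob accepts if exactly one $W_{jw}$ is 1. He lets $(J',K')$ be its pair of indices.

Both accept in 8 of the 81 equally likely cases. In these cases $(K'_0,K'_1,J')$ is uniform and $K'=K'_{J'}$. Alice's four bits are determined by $(K_0',K_1')$, and Bob's are determined by $(J',K')$.

As in [29], Bob now sends $D=J\oplus J'$, and Alice sends $K_j\oplus K'_{j\oplus D}$ for $j=0,1$. Bob recovers $K_J$, and the privacy of both parties is perfect.

To finish, first cap the number of trials in Step 3. Then take $\eta$ so small that replacing these finitely many ideal pairs by real ones has an arbitrarily small effect. Then cap the remaining trials. By (F2), applied to the bits $J$ and $K_{1-J}$, the resulting OT is $\epsilon$-secure. ∎
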